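\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{\textbf{Making Any Online Learning Algorithm Gradient Adaptive Using Arbitrage}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Online Linear Optimization, regret bounds that scale with the gradient variance $V_T$ are usually obtained by redesigning one algorithm at a time. We show that every deterministic algorithm can be made gradient adaptive as a black box, for any norm and any closed convex domain. Specifically,
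\begin{itemize}
\item one efficient reduction preserves comparator adaptive, dynamic and strongly adaptive bounds up to constants and additive logarithmic terms. It replaces the worst case factor $G\sqrt T$ by a Lorentz norm of the gradients, which is at most $\sqrt{V_T(1+\log T)}$;
\item the same reduction adds optimism. Any algorithm with $O(\sqrt T)$ regret thus yields gradient variation bounds, and an $O(\log T/T)$ rate for Lipschitz monotone variational inequalities;
\item if computation is unrestricted, a second reduction replaces $G\sqrt T$ by $\sqrt{V_T}$ in any static or dynamic bound, with exactly the same leading constant and a dimension-free additive term. For the Euclidean norm, a factor $1+\delta$ is attained with $O(d)$ extra time per round.
\end{itemize}
The reductions use no potential function or regularizer of the given algorithm. They feed it artificial gradients that sum to zero and on which it loses. These losses pay for the discretization error.
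\end{abstract}

\section{Introduction}

This paper concerns \emph{Online Linear Optimization} (OLO) on a closed convex set $\X\subseteq\R^d$, which may be unbounded. Gradients are measured in an arbitrary norm $\norm{\cdot}$, and a bound $G$ on them is known. Round $t$ proceeds as follows.
\begin{enumerate}
\item The learner selects $x_t\in\X$.
\item The adversary sees $x_t$ and selects $g_t\in\R^d$ with $\norm{g_t}\le G$.
\item The learner pays $\inner{g_t}{x_t}$.
\end{enumerate}
For an interval $I$ of rounds and a sequence $u=(u_t)_{t\in I}$ of comparators in $\X$, let
\[
\reg_I(u):=\sum_{t\in I}\inner{g_t}{x_t-u_t},\qquad \reg_T(u):=\reg_{[1,T]}(u).
\]

Many worst case guarantees have the form $\reg_T(u)\le\rho(u)\,G\sqrt T$, where $\rho$ measures the complexity of the comparator.
\begin{itemize}
\item In \emph{comparator adaptive} learning, $u$ is constant and $\rho(u)$ grows like $\norm{u}_2\sqrt{2\log\norm{u}_2}$ \cite{ZCP22b}.
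\item For \emph{dynamic regret}, $\rho(u)$ grows like the square root of the path length of $u$ \cite{ZLZ18}.
\item \emph{Strongly adaptive} algorithms satisfy such a bound on every interval, up to logarithms \cite{DGS15}.
\end{itemize}
A bound is \emph{gradient adaptive} if $G^2T$ is replaced by $V_T:=\sum_{t=1}^T\norm{g_t}^2$, as for \textsc{AdaGrad} \cite{DHS11}. For each guarantee above, this upgrade has required new algorithms and analyses \cite{CO18,MK20,Cut20,JC22}.

Zhang, Yang, Cutkosky and Paschalidis \cite{ZYCP24} observed that gradient adaptivity is automatic in continuous time, where quadratic variation is the natural clock. The difficulty lies in returning to discrete time. They resolved it for one explicit potential, upgrading the optimal comparator adaptive bound of \cite{ZCP22b} with almost no loss in the leading constant, and proposed carrying the approach to other problems. \textbf{Our quantitative goal is to show that the upgrade is always possible, whatever the norm and the function $\rho$.}

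Their argument estimates the derivatives of the potential. A general algorithm may have no potential: it may restart, aggregate subroutines or call an optimization oracle. \textbf{Our technical goal is a discretization argument that uses only the inputs and outputs of the algorithm.}

\subsection{Contribution}

\paragraph{Quantitative side} Let $\A$ be a deterministic algorithm with regret at most $\rho(u)n^{1/p}$ after $n$ gradients of norm at most one, where $1<p\le2$. The learner may be given a guess $m_t$ of $g_t$, possibly zero. Write $\Delta_t=\norm{g_t-m_t}$. Our main result (Theorem~\ref{thm:main}) turns $\A$ into an algorithm with
\begin{equation}\label{eq:intro}
\reg_T(u)=O\left(\rho(u)\int_0^G\#\{t\le T:\Delta_t>r\}^{1/p}\,dr
+\rho(u)G\log^{1/p}\Big(e+\frac{\rho(u)}{\eps}\Big)+\eps G\right),
\end{equation}
where $\eps>0$ is a hyperparameter and the hidden constant depends only on $p$. For $p=2$ and $m_t=0$, the integral is at most $\min\{G\sqrt T,\sqrt{V_T(1+\log T)}\}$.
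\begin{itemize}
\item On a bounded domain, the reduction makes $O(\log T)$ calls to $\A$ per round on average. With $O(T)$ calls per round, it also preserves guarantees on all intervals.
\item The full bound contains a negative stability term. This gives gradient variation bounds and, up to a logarithm, the rate of Mirror-Prox (Corollary~\ref{cor:smooth}).
\item A second reduction is lossless but not efficient. For $p=2$ it gives $\rho(u)\sqrt{V_T}$ plus a logarithmic term, in every norm (Theorem~\ref{thm:exact} and Corollary~\ref{cor:exact}).
\end{itemize}
For the Euclidean norm, a much simpler reduction is both efficient and nearly lossless (Theorem~\ref{thm:euclid}). Applied to \cite{ZCP22b}, it already recovers the known-$G$ guarantee of \cite{ZYCP24}.

\paragraph{Technical side} Artificial gradients that sum to zero cost the comparator nothing. Whatever $\A$ loses on them is therefore subtracted from the regret it may incur on the real gradients. We call this \emph{arbitrage}. Our main algorithm runs copies of $\A$ at geometrically decreasing step sizes, down to nearly continuous time, and extracts arbitrage from neighboring copies until they almost agree. A single decision then suits gradients of every size.

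\subsection{Notation}

Decisions are measured in the dual norm $\norm{\cdot}_*$, and $D\in(0,\infty]$ is the diameter of $\X$. We write $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. The Fenchel conjugate of $\Phi$ is $\Phi^*$. Constants $C_p$ depend only on $p$ and may change between lines. The \emph{Lorentz norm} of $a\in\R_{\ge0}^T$ is
\[
\norm{a}_{p,1}:=\int_0^\infty\#\{t:a_t>r\}^{1/p}\,dr .
\]
It is at most $T^{1/p}\max_ta_t$, and at most $\norm{a}_p(1+\log T)^{1-1/p}$ by Lemma~\ref{lem:lorentz}.

\section{Related work}

\paragraph{Black-box reductions} Reductions are known for adding comparator adaptivity and constraints \cite{CO18,Cut20}, and for adding optimism \cite{Cut19}. They obtain second order bounds from subroutines that already have them. Accumulating gradients up to a threshold, as in \cite{ZCP22a}, gives first order bounds in terms of $G\sum_t\norm{g_t}$. Our warm up combines this device with coin betting \cite{OP16}. Our use of guesses borrows from \cite{Cut19} and from optimistic mirror descent \cite{CYL12,RS13}. We know of no earlier reduction that creates second order adaptivity from an arbitrary non-adaptive algorithm. Removing arbitrage between independent market makers is a familiar idea in prediction markets \cite{DLP12}.

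\paragraph{Existence results} For static regret on a symmetric convex body, martingale type theory shows that learnability implies the existence of a good regularizer, up to logarithms \cite{SST11} or, for $\sqrt T$ rates, up to constants \cite{GSJ25}. Gradient adaptive bounds then follow; see also \cite{RS17,FRS18}. These results do not convert a given efficient algorithm, and the construction in \cite{GSJ25} takes time exponential in the dimension. The Lorentz norm appears in the multiplier inequalities of probability theory \cite{LT86}, of which Eq.~\eqref{eq:intro} is an adversarial, algorithmic counterpart.

\paragraph{Continuous time approach} Harvey et al.\ \cite{HLPR23} discretize a potential by finite differences, and \cite{ZYCP24} by a change of variables. More recently, Zhang and Ramdas \cite{ZR26} used Stein's method for one dimensional fixed-time tradeoffs, and Freund et al.\ \cite{FHP26} used self-concordance for NormalHedge. Zhao et al.\ \cite{ZJCZ26} prove gradient variation bounds on unbounded domains. These analyses exploit the form of the algorithm. Where such an analysis is available, it can be sharper than Theorem~\ref{thm:main}.

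\section{Warm up: The Euclidean norm}

\subsection{Setting}

The following definitions apply throughout the paper, for any norm. The \emph{base algorithm} $\A$ is deterministic, makes decisions in $\X$, and accepts gradients of norm at most one. It has \emph{regret bound $R$} if, for all $n$, all such gradients and all $v\in\X^n$, its regret against $v$ over its first $n$ steps is at most $R(v,n)$. We assume:
\begin{itemize}
\item for each finite sequence $v$, the function $R(v,\cdot)$ on $[0,\infty)$ is either identically infinite, or finite, nonnegative, nondecreasing and concave;
\item $R(v,\cdot)$ does not increase when entries of $v$ are deleted or repeated in place;
\item $R(u_0,\cdot)$ is finite for some single point $u_0\in\X$.
\end{itemize}
The second condition holds for nondecreasing functions of the path length or of the number of switches. It also holds for static bounds, which we set to $\infty$ on nonconstant sequences.

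A \emph{copy of step $s$} is an instance of $\A$. \emph{Feeding} it a vector $z$ with $\norm z\le s$ means giving it the gradient $z/s$. The copy then \emph{loses} $\inner zy$, where $y$ is its decision before the feed. After $N$ feeds its regret is at most $R_s(v,Ns^2)$, where
\[
R_s(v,V):=s\,R(v,V/s^2).
\]
We call $Ns^2$ the \emph{clock} of the copy. If $R(v,n)=\rho(v)\sqrt n$, then $R_s(v,V)=\rho(v)\sqrt V$ for every $s$.

\subsection{Analysis}

Each of our reductions maintains a \emph{bank} $B>0$, funded by the amount by which the copies' loss exceeds the learner's. The clock can run ahead of its target only if the bank grows exponentially. The next lemma shows that the bank then pays for the excess.

\begin{lemma}[Accounting]\label{lem:account}
Let $f:[0,\infty)\to[0,\infty)$ be nondecreasing and concave. For $V\ge0$ and $b,c,B>0$,
\[
f\big(V+c\log_+(B/b)\big)-B\le f(V+cL),\qquad\text{where } L=\log\big(e+f(c)/b\big).
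\]
\end{lemma}
\begin{proof}
Let $\ell=\log_+(B/b)$. We may assume $\ell>L\ge1$. On $[c,\infty)$ the slope of $f$ is at most $f(c)/c$. Hence $f(V+c\ell)-f(V+cL)\le f(c)(\ell-L)\le f(c)e^{\ell-L}\le be^\ell=B$.
\end{proof}

For the rest of this section the norm is Euclidean, and we let decisions leave $\X$. This is harmless by \cite[Theorem~2]{Cut20}: one can play the projection onto $\X$ and pass on a surrogate gradient of norm at most $\norm{g_t}$, whose instantaneous regret against every point of $\X$ is at least the true one.

\begin{algo}\label{alg:euclid}
Fix $\eps>0$ and $0<\delta\le\frac12$. Let $r=G/\delta$, $s=r+G$ and $\kappa=\delta/r^2$. Keep one copy of step $s$, with current decision $y$. Initialize $w=0$ and $B=\eps G$. In round $t$:
\begin{enumerate}
\item Predict $x_t=y-\kappa Bw$ and receive $g_t$.
\item Set $B\leftarrow B(1+\kappa\inner{g_t}{w})$, and then $w\leftarrow w+g_t$.
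\item If $\norm w>r$, feed $w$ to the copy and set $w\leftarrow0$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:euclid}
For all $T$ and all $u\in\X^T$ with path length $P=\sum_{t<T}\norm{u_{t+1}-u_t}$, Algorithm~\ref{alg:euclid} satisfies
\[
\reg_T(u)\le R_s\big(u,\,(1+7\delta)V_T+7G^2\delta^{-3}L\big)+\eps G+GP/\delta,
\]
where $L=\log\big(e+R_s(u,5G^2\delta^{-3})/(\eps G)\big)$.
\end{theorem}
\begin{proof}
Suppose that $N$ batches have been fed. For the analysis, feed the unfinished batch too. The learner's loss then equals the copy's loss minus $(B-\eps G)$. Compare each batch with the comparator of its last round. By summation by parts, this changes the comparator's loss by at most $rP$. Therefore
\[
\reg_T(u)\le R_s(u,(N+1)s^2)-B+\eps G+rP .
\]
Let $w_t$ be the value of $w$ at the start of round $t$. Summing $2\inner{g_t}{w_t}=\norm{w_t+g_t}^2-\norm{w_t}^2-\norm{g_t}^2$ gives $2\sum_t\inner{g_t}{w_t}\ge Nr^2-V_T$. Since $|\kappa\inner{g_t}{w_t}|\le\frac14$, we may apply $\log(1+x)\ge x-x^2$ to get
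\[
\log\frac{B}{\eps G}\ge\frac\kappa2(Nr^2-V_T)-\kappa^2r^2V_T .
\]
Rearranging and using $s=(1+\delta)r$,
\[
(N+1)s^2\le(1+7\delta)V_T+2G^2\delta^{-3}+5G^2\delta^{-3}\log_+\frac{B}{\eps G}.
\]
Lemma~\ref{lem:account} completes the proof.
\end{proof}

The non-adaptive algorithm of \cite{ZCP22b} on $\R^d$ has $R(u,n)=\rho(u)\sqrt n$ for constant $u$, where $\rho(u)=\eps+\norm u\big(\sqrt{2\log(1+\norm u/\eps)}+O(1)\big)$. Theorem~\ref{thm:euclid} makes it gradient adaptive with leading constant $\sqrt{2(1+7\delta)}$ and no $\log V_T$ factor. This is the known-$G$ guarantee of \cite{ZYCP24}, with a worse dependence on $\delta$ in the additive term.

The proof relies on the Euclidean identity for $\norm{w+g}^2$. In other norms, the squared norm of a batch can exceed its variance by a dimension dependent factor, even when the gradients have random signs. Batching then inflates the clock, so a different mechanism is needed.

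\section{Main result: Arbitrage across scales}

The norm is now arbitrary, and $R(v,n)=\rho(v)n^{1/p}$ with $1<p\le2$. In round $t$ the learner first announces a point $\hat x_t\in\X$, then receives a guess $m_t$, and then predicts $x_t$. In this section the boundedness assumption is $\norm{m_t}\le G$ and $\Delta_t=\norm{g_t-m_t}\le G$. Taking $m_t=0$ recovers the original game.

It is tempting to keep one copy for each size of gradient. The obstacle is that the size is revealed only after the prediction. For example, on $[-1,1]$, let the gradients be independent with mean zero, equal to $1$ occasionally and to $-\eta$ otherwise. The two copies move to opposite endpoints and both gain linearly in $T$, while every learner has expected loss zero. We use such disagreements as arbitrage opportunities.

\subsection{Algorithm}

For $j\ge0$, let $\A_j$ be a copy of step $s_j=2^{1-j}G$, with current decision $y_j$. Copies are created when first needed. For $j\ge1$, a \emph{tolerance} $\tau_j$ limits the disagreement between $\A_{j-1}$ and $\A_j$. The bank is
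\[
B=30G\sum_{j\ge1}\tau_j .
\]
To \emph{raise} $\tau_j$ means to multiply it by $1+s_j/(30G)$, which adds $s_j\tau_j$ to the bank.

\begin{algo}\label{alg:main}
Fix $\eps>0$ and initialize all $\tau_j=0$. In round $t$, choose a resolution $\mu_t\in[G/t,G]$ from past observations, and let $K=K_t$ be the least integer with $s_K\le\mu_t$.
\begin{enumerate}
\item For all $j\ge1$, set $\tau_j\leftarrow\max\{\tau_j,\eps2^{-j}t^{-2}\}$.
\item While $\norm{y_j-y_{j-1}}_*>\tau_j$ for some $1\le j\le K$, make a \emph{trade}: choose $z$ maximizing $\inner z{y_j-y_{j-1}}$ over $\norm z\le s_j$, feed $z$ to $\A_j$ and $-z$ to $\A_{j-1}$, and raise $\tau_j$.
\item Announce $\hat x_t=y_K$ and receive $m_t$. With $\Phi(w)=5\sum_{j=1}^K\tau_j(\norm w-s_j/2)_+$, predict
\[
x_t\in\arg\min_{x\in\X}\big\{\inner{m_t}x+\Phi^*(x-\hat x_t)\big\}.
\]
Let $n_t$ be the multiplier of the constraint, given by Lemma~\ref{lem:well}.
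\item Receive $g_t$. Feed $\tilde g_t=g_t+n_t$ to $\A_k$, where $k\le K$ is the largest index with $s_k\ge\norm{\tilde g_t}$.
\item Let $a_t=\max\{\Delta_t,s_K\}$. If $\norm{m_t+n_t}>4a_t$, call the round \emph{free} and raise $\tau_{k+1}$. Otherwise call it \emph{paid}, and multiply $\tau_j$ by $1-a_t/(2G)$ for every $1\le j\le K$ with $s_j\le8a_t$.
\end{enumerate}
\end{algo}

When $m_t=0$, we take $x_t=y_K$ and $n_t=0$, and the round is paid. Apart from calls to $\A$, the algorithm then only evaluates norms and maximizes linear functions over the unit ball. A nonzero guess costs one proximal step on $\X$, with a penalty that is a piecewise linear function of $\norm{\cdot}_*$. The following lemma is proved in Appendix~\ref{app:well}.

\begin{lemma}[Well-posedness]\label{lem:well}
Step 2 terminates, and the minimum in Step 3 is attained. There is $n_t$ such that $\inner{n_t}{u-x_t}\le0$ for all $u\in\X$ and, writing $\tilde m_t=m_t+n_t$ and $r_t=\norm{x_t-\hat x_t}_*$,
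\begin{equation}\label{eq:prox}
\inner{\tilde m_t}{\hat x_t-x_t}=r_t\norm{\tilde m_t},\qquad
5\sum_{\substack{1\le j\le K\\ s_j<2\norm{\tilde m_t}}}\tau_j\ \le\ r_t\ \le\ 5\sum_{\substack{1\le j\le K\\ s_j\le2\norm{\tilde m_t}}}\tau_j .
\end{equation}
Moreover, $\norm{\tilde g_t}\le s_0$, and $k<K$ in every free round.
\end{lemma}

\subsection{Analysis}

The next lemma takes the place of the usual potential verification argument. Its proof uses no regularity of $\A$.

\begin{lemma}[Key lemma: one round bound]\label{lem:key}
Let $\Lambda_t$ be the total loss of all copies in round $t$. Let $B_t^-$ and $B_t^+$ be the bank after Step 1 and after Step 5. Then
\[
\inner{\tilde g_t}{x_t}+\Delta_tr_t\le\Lambda_t+B_t^--B_t^+ .
\]
\end{lemma}
\begin{proof}
In a trade, the two copies together lose $s_j\norm{y_j-y_{j-1}}_*>s_j\tau_j$, which covers the increase of the bank. So it suffices to bound
\[
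Q:=\inner{\tilde g_t}{x_t-y_k}+\Delta_tr_t
\]
by the decrease of the bank in Step 5. All decisions $y_j$ and tolerances below are those at the end of Step 2.

Let $\theta=\sum_{k<j\le K}\tau_j$. Since Step 2 has stopped, $\norm{\hat x_t-y_k}_*\le\theta$. By Eq.~\eqref{eq:prox} and $\norm{\tilde g_t-\tilde m_t}=\Delta_t\le a_t$,
\[
Q\le(2a_t-\norm{\tilde m_t})\,r_t+\norm{\tilde g_t}\,\theta .
\]
By the choice of $k$, every index in the sum defining $\theta$ has $s_j<\norm{\tilde g_t}$.

\textbf{Case 1: the round is free.} Then $\norm{\tilde g_t}\le\frac54\norm{\tilde m_t}$, so Eq.~\eqref{eq:prox} gives $r_t\ge5\theta$. Hence
\[
Q\le-\tfrac52\norm{\tilde m_t}\theta+\norm{\tilde g_t}\theta\le-\norm{\tilde g_t}\theta\le-s_{k+1}\tau_{k+1}.
\]
Step 5 adds exactly $s_{k+1}\tau_{k+1}$ to the bank.

\textbf{Case 2: the round is paid.} Then $\norm{\tilde m_t}\le4a_t$ and $\norm{\tilde g_t}\le5a_t$. Let $\theta'$ be the sum of $\tau_j$ over $1\le j\le K$ with $s_j\le8a_t$. We have $\theta\le\theta'$ and $r_t\le5\theta'$, so $Q\le15a_t\theta'$. Step 5 removes exactly $15a_t\theta'$ from the bank.
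\end{proof}

It remains to count the feeds. The tolerance $\tau_j$ decreases only in rounds with $a_t\ge s_j/8$, and such a round undoes $O(a_t/s_j)$ raises. Thus a gradient of size $a_t$ adds $O(a_ts_j)$ to the clock of each copy with $s_j=O(a_t)$, and nothing to the coarser ones. These contributions sum to $O(a_t^2)$, which is the source of second order adaptivity. Any further raises inflate the bank exponentially and are handled by Lemma~\ref{lem:account}. Appendix~\ref{app:main} carries out this count and proves the following.

\begin{theorem}[Main result]\label{thm:main}
Let $1<p\le2$.

\emph{(a)} Suppose $\A$ has regret bound $\rho(v)n^{1/p}$. Run Algorithm~\ref{alg:main} with $\mu_t=(G+\sum_{i<t}\Delta_i)/t$. For all $T$ and $u\in\X^T$,
\[
\reg_T(u)\le C_p\,\rho(u)\left[\norm{(\Delta_t)_{t\le T}}_{p,1}+G\log^{1/p}\Big(e+\frac{\rho(u)}\eps\Big)\right]+50\eps G-\sum_{t=1}^T\Delta_t\norm{x_t-\hat x_t}_* .
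\]
If $D<\infty$, the first $T$ rounds use $O\big(T\log(2T+TD/\eps)\big)$ feeds.

\emph{(b)} Let $D<\infty$, and run Algorithm~\ref{alg:main} with $\eps=D$ and $\mu_t=G/t$. For any $\A$, the first $T$ rounds use at most $H=O(T^2)$ feeds. Suppose that $\A$ has regret at most $\rho(v)n^{1/p}$ on every block of $n$ consecutive steps among its first $H$, where $\rho$ may depend on $H$. Then for every interval $I\subseteq[1,T]$ and $u\in\X^I$,
\[
\reg_I(u)\le C_p\,\rho(u)\left[\norm{(\Delta_t)_{t\in I}}_{p,1}+G\log^{1/p}\Big(e+\frac{T\rho(u)}D\Big)\right]+O(DG\log(2T))-\sum_{t\in I}\Delta_t\norm{x_t-\hat x_t}_* .
\]
\end{theorem}

The theorem also covers algorithms that trade regret for cheap iterations. In the Euclidean norm, online conditional gradient has regret $O(Dn^{3/4})$ with one linear optimization over $\X$ per step \cite[Chapter~7]{Haz16}, and is made anytime by doubling. With $m_t=0$ and $\eps=D$, part (a) and Lemma~\ref{lem:lorentz}(i) give a projection-free algorithm with regret $O(DT^{1/4}\sqrt{V_T}+DG)$, using $O(T\log T)$ linear optimizations.

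The negative term plays the same role as the stability term of optimistic mirror descent \cite{RS13}.

\begin{corollary}[Gradient variation]\label{cor:smooth}
Take $p=2$ in Theorem~\ref{thm:main}(a). Let $g_t=F_t(x_t)$, where $\norm{F_t(x)}\le G/2$ and $\norm{F_t(x)-F_t(x')}\le\beta\norm{x-x'}_*$ on $\X$, with $\beta>0$. Use the guesses $m_t=F_{t-1}(\hat x_t)$, with $F_0=0$. Let $\sigma_t=\sup_{x\in\X}\norm{F_t(x)-F_{t-1}(x)}$ and $\lambda=1+\log T$. Then
\[
\reg_T(u)=O\left(\rho(u)\sqrt{\lambda\sum_{t\le T}\sigma_t^2}+\beta\lambda\rho(u)^2+\rho(u)G\sqrt{\log(e+\rho(u)/\eps)}+\eps G\right).
\]
\end{corollary}
\begin{proof}
Since $\Delta_t\le\sigma_t+\beta r_t$, the number $w_t=(\Delta_t-\sigma_t)_+$ is at most $\min\{\Delta_t,\beta r_t\}$. Thus $\sum_t\Delta_tr_t\ge\norm w_2^2/\beta$, while $\norm\Delta_{2,1}\le\sqrt\lambda(\norm\sigma_2+\norm w_2)$. Insert both bounds into the theorem and maximize over $\norm w_2$.
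\end{proof}

With $F_t=\nabla f_t$, this is a gradient variation bound \cite{CYL12} for smooth convex losses. Now suppose that $F_t=F$ is monotone for all $t\ge1$, and that $\rho(u)\le\bar\rho$ for all constant $u$. With $\eps=\bar\rho$, the average decision $\bar x$ satisfies
\[
\sup_{u\in\X}\inner{F(u)}{\bar x-u}\le\frac1T\sup_{u\in\X}\reg_T(u)=O\Big(\frac{\beta\bar\rho^2\lambda+\bar\rho G\sqrt\lambda}T\Big).
\]
Up to the logarithm, this is the rate of Mirror-Prox \cite{Nem04}. As in \cite{BL19}, $\beta$ need not be known. Here the mirror map has been replaced by an arbitrary algorithm with $O(\sqrt n)$ regret.

\section{Extension: The exact leading constant in every norm}

The Lorentz norm arises because the regrets of different copies add up. To avoid this, we now use a single copy of small step $s\le G$ and extract arbitrage from it alone. This requires \emph{rewinding}: we examine how the copy would respond to a sequence of feeds before committing to it. We return to the game without guesses and to a general regret bound $R$.

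For each $\delta\in\mathcal D:=\{2^{-1},2^{-2},\ldots\}$, let $\omega_\delta=s\sqrt\delta/(2G)$ and keep an account $B_\delta$, initially $\eps G\delta$. The bank is $B=\sum_\delta B_\delta$. To \emph{execute} a sequence of $n$ vectors of norm at most $s$ \emph{at height $q$} means to feed them in order and multiply every $B_\delta$ by
\[
\cos(q\omega_\delta)\big/\cos^n\omega_\delta .
\]
The \emph{surplus} of the execution is the loss of the copy minus the increase of the bank. We only use heights $0\le q\le2G/s$, for which $q\omega_\delta\le\sqrt\delta<1$, so all accounts stay positive.

\begin{algo}\label{alg:exact}
In round $t$:
\begin{enumerate}
\item While some sequence with sum zero has positive surplus at height $0$, execute it.
\item Predict the current decision $x_t$ of the copy, and receive $g_t$.
\item Let $q_t=\lceil\norm{g_t}/s\rceil$. If $g_t\ne0$, execute at height $q_t$ a sequence of vectors $\pm g_t/q_t$ whose sum is $g_t$ and whose surplus is at least $\inner{g_t}{x_t}$.
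\end{enumerate}
\end{algo}

\begin{lemma}[No arbitrage]\label{lem:walk}
Step 1 terminates, and the sequence required in Step 3 exists.
\end{lemma}
\begin{proof}
The function $R(u_0,\cdot)$ is concave, so it grows at most linearly. Hence, from any fixed state of the copy, there is $c<\infty$ such that any $n$ further feeds $z_i$, met with decisions $y_i$, satisfy
\begin{equation}\label{eq:linear}
\sum_{i=1}^n\inner{z_i}{y_i-u_0}\le c(1+n).
\end{equation}
Suppose the executions in Step 1 have total length $n$. The feeds sum to zero, and the copy has lost more than the increase of the bank, which is exponential in $n$. By Eq.~\eqref{eq:linear}, $n$ is bounded.

For Step 3, write $q=q_t$ and $z=g_t/q$. Let $X_0=0$ and $X_1=1$, and continue $X$ as a simple random walk until the first time $\nu\ge1$ with $X_\nu\in\{0,q\}$. Then $\E\nu<\infty$ and $\Pr(X_\nu=q)=1/q$. Consider the feeds $(X_i-X_{i-1})z$, and let $W_n$ be the loss of the copy on the first $n$ of them.

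The process $(W_{n\wedge\nu})_{n\ge1}$ is a martingale starting at $\inner z{x_t}$. By Eq.~\eqref{eq:linear} it is bounded above by the integrable variable $c(1+\nu)+|\inner{g_t}{u_0}|$. Fatou's lemma therefore gives $\E W_\nu\ge\inner z{x_t}$. Likewise, $\cos(\omega_\delta X_n)/\cos^n\omega_\delta$, stopped at $\nu$, is a positive martingale equal to $1$ at $n=1$. So its expectation at $\nu$ is at most $1$.

Let $Z$ be the surplus of the walk, executed at height $X_\nu$. The two inequalities give $\E Z\ge\inner z{x_t}$. If $X_\nu=0$ then $Z\le0$, because Step 1 has stopped. Consequently
\[
\E[Z\mid X_\nu=q]\ge q\inner z{x_t}=\inner{g_t}{x_t},
\]
and some walk ending at $q$ has the required surplus.
\end{proof}

\begin{theorem}\label{thm:exact}
For every norm, Algorithm~\ref{alg:exact} satisfies, simultaneously for all $T$, $u\in\X^T$ and $\delta\in\mathcal D$,
\[
\reg_T(u)\le R_s\Big(u,\ (1+\delta)\sum_{t=1}^T(\norm{g_t}+s)^2+\frac{8G^2L}\delta\Big)+\eps G,
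\qquad L=\log\Big(e+\frac{R_s(u,8G^2/\delta)}{\eps G\delta}\Big).
\]
\end{theorem}
\begin{proof}
The feeds of round $t$ sum to $g_t$, and their total surplus is at least $\inner{g_t}{x_t}$. Compare each of them with $u_t$. If $N$ is the total number of feeds, this gives $\reg_T(u)\le R_s(u,Ns^2)-B_\delta+\eps G$.

On $[0,1]$ we have $x\le\tan x\le x+x^3$, and hence $x^2/2\le-\log\cos x\le(1+x^2)x^2/2$. Therefore
\[
\log\frac{B_\delta}{\eps G\delta}=-N\log\cos\omega_\delta+\sum_t\log\cos(q_t\omega_\delta)\ge\frac{\omega_\delta^2}2\Big(N-(1+\delta)\sum_tq_t^2\Big).
\]
Multiply by $2s^2/\omega_\delta^2=8G^2/\delta$, use $q_ts\le\norm{g_t}+s$, and apply Lemma~\ref{lem:account}.
\end{proof}

Letting $s\to0$ gives the following statement, proved in Appendix~\ref{app:limit}.

\begin{corollary}\label{cor:exact}
Suppose some algorithm has regret bound $\rho(v)\sqrt n$. For every $\eps>0$, there is an algorithm with decisions in $\X$ such that, for all $T$ and $u\in\X^T$,
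\begin{equation}\label{eq:limit}
\reg_T(u)\le\rho(u)\inf_{\delta\in\mathcal D}\sqrt{(1+\delta)V_T+\frac{8G^2}\delta\log\Big(e+\frac{3\rho(u)}{\eps\delta^{3/2}}\Big)}+\eps G .
\end{equation}
In particular, with an absolute hidden constant,
\[
\reg_T(u)\le\rho(u)\sqrt{V_T}+O\Big(\rho(u)G\sqrt{\log\big(e+\rho(u)/\eps+V_T/G^2\big)}\Big)+\eps G .
\]
\end{corollary}

For fixed $\delta$, Eq.~\eqref{eq:limit} contains no $\log V_T$ factor. It trades a multiplicative $1+\delta$ against an additive $G^2/\delta$ in the clock, as \cite{ZYCP24} found for their potential. Here the tradeoff holds for every algorithm and for all $\delta$ at once. Since $V_T\le G^2T$, a smaller coefficient of $\sqrt{V_T}$ would also improve the non-adaptive leading constant.

Some additive term is unavoidable. On $[-1,1]$, the non-adaptive bound holds with $\rho\approx1.307$ \cite{HLPR23}, whereas a bound $c\sqrt{V_T}$ with no additive term and no gradient bound requires $c\ge2$ \cite{FRS18,GKO26}.

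For a non-Euclidean example, consider $d\times d$ density matrices, with gradients measured in operator norm. Gong, Li and Zhang \cite{GLZ25} obtain $\rho(U)=O(\sqrt{1+S(U)})$, where $S(U)$ is the relative entropy of $U$ with respect to $I/d$. Taking $\eps=1$ and $\delta=\frac12$ gives regret $O\big(\sqrt{(1+S(U))(V_T+G^2\log(e+S(U)))}\big)$, with no other dependence on $d$ or $T$.

\section{Conclusion}

Gradient adaptivity and optimism can be added to a deterministic OLO algorithm using only its decisions, in any norm. Three questions remain. First, Algorithm~\ref{alg:main} is efficient but can lose a factor $\sqrt{\log T}$, while Algorithm~\ref{alg:exact} is lossless but relies on an exhaustive search, and we have not shown that it preserves interval guarantees. We do not know whether one reduction can be both efficient and lossless in every norm. Second, trades depend on the decisions of the copies, so randomized base algorithms are covered only when their expected decisions can be computed. Third, we have assumed that $G$ is known, although it enters only the additive terms.

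\section*{Appendix}
\appendix

Appendix~\ref{app:lorentz} collects facts about the Lorentz norm. Appendices~\ref{app:well} and~\ref{app:main} prove Lemma~\ref{lem:well} and Theorem~\ref{thm:main}. Appendix~\ref{app:limit} proves Corollary~\ref{cor:exact}. Throughout, $\gamma:=1-1/p$.

\section{Basics of the Lorentz norm}\label{app:lorentz}

\begin{lemma}\label{lem:lorentz}
Let $a\in\R^T_{\ge0}$, with decreasing rearrangement $a^*$.
\begin{enumerate}
\item[(i)] $\norm\cdot_{p,1}$ is monotone and subadditive, and $\norm a_{p,1}\le\sum_ka_k^*k^{-\gamma}\le\norm a_p(1+\log T)^\gamma$.
\item[(ii)] (Hardy's inequality.) The averages $\bar a_t=\frac1t\sum_{i\le t}a_i$ satisfy $\norm{\bar a}_{p,1}\le\norm a_{p,1}/\gamma$.
\item[(iii)] With $s_j=2^{1-j}G$ and $\bar A_j=\sum_ta_t\ind{s_j\le16a_t}$, we have $\sum_{j\ge0}s_j^\gamma\bar A_j^{1/p}\le C_p\norm a_{p,1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
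(i) We have $\norm a_{p,1}=\sum_ka_k^*\big(k^{1/p}-(k-1)^{1/p}\big)$. The weights decrease, so this is a maximum, over permutations, of linear forms with nonnegative coefficients. The $k$-th weight is at most $k^{-\gamma}$, and H\"older's inequality gives the last bound.

(ii) Write $a=\int_0^\infty\ind{a>r}\,dr$. By (i), it suffices to treat the indicator of a set of size $n$. Then $\bar a_t\le\min\{1,n/t\}$, so $\norm{\bar a}_{p,1}\le\int_0^1(n/r)^{1/p}dr=n^{1/p}/\gamma$.

(iii) For $i\in\mathbb Z$, let $h_i=2^{-3-i}G$ and $c_i=\#\{t:a_t\ge h_i\}$. Since $h_j=s_j/16$, grouping the $a_t$ dyadically gives $\bar A_j\le\sum_{i\le j}2h_ic_i$. By subadditivity of $x^{1/p}$,
\[
\sum_{j\ge0}s_j^\gamma\bar A_j^{1/p}\le\sum_i(2h_ic_i)^{1/p}\sum_{j\ge i}(16h_j)^\gamma\le C_p\sum_ih_ic_i^{1/p}.
\]
Finally, $h_ic_i^{1/p}\le2\int_{h_i/2}^{h_i}\#\{t:a_t>r\}^{1/p}dr$, and these ranges of integration do not overlap.
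\end{proof}

\section{Well-posedness of the main algorithm}\label{app:well}

\begin{proof}[Proof of Lemma~\ref{lem:well}]
If $D<\infty$, a trade at index $j$ requires $\tau_j<D$ and raises $\tau_j$ by a fixed factor. So Step 2 terminates. In general, $n$ trades within a round make the copies lose at least $n\min_{1\le j\le K}s_j\tau_j$, with the positive tolerances left by Step 1. The feeds sum to zero, so this loss is the combined increase of the copies' regrets against $u_0$. The regret bound limits that increase to $O(1+n^{1/p})$, with a constant depending on the state at the start of the round. Since $p>1$, $n$ is bounded.

Write $\Phi(w)=h(\norm w)$, where $h(\xi)=5\sum_{j=1}^K\tau_j(\xi-s_j/2)_+$. The conjugate $\Phi^*$ is lower semicontinuous, and its domain is the dual ball of radius $5\sum_{j\le K}\tau_j>0$. Since $\hat x_t\in\X$, the minimum in Step 3 is attained and the subdifferential sum rule applies. It gives $n_t$ in the normal cone of $\X$ at $x_t$ with $-\tilde m_t\in\partial\Phi^*(x_t-\hat x_t)$. As $\Phi$ is even, this means $\hat x_t-x_t\in\partial\Phi(\tilde m_t)$.

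By the chain rule, $\hat x_t-x_t=\lambda v$, where $\lambda\in\partial h(\norm{\tilde m_t})$ and $v$ is a subgradient of the norm at $\tilde m_t$. If $\tilde m_t\neq0$, then $\norm v_*=1$ and $\inner{\tilde m_t}v=\norm{\tilde m_t}$. If $\tilde m_t=0$, then $\lambda=0$. In both cases $r_t=\lambda$, and Eq.~\eqref{eq:prox} follows.

If $r_t>0$, then $r_t\norm{\tilde m_t}=\inner{m_t+n_t}{\hat x_t-x_t}\le r_t\norm{m_t}$. If $r_t=0$, then Eq.~\eqref{eq:prox} forces $2\norm{\tilde m_t}\le s_K\le G$. Either way $\norm{\tilde m_t}\le G$, so $\norm{\tilde g_t}\le G+\Delta_t\le s_0$. In a free round, $\norm{\tilde g_t}>3a_t>s_K$, so $k<K$.
\end{proof}

\section{Analysis of the main algorithm}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I=[t_1,t_2]$, with $I=[1,T]$ in part (a), and assume $\rho(u)<\infty$. Both choices of $\mu_t$ lie in $[G/t,G]$. Hence
\[
K_t\ge1,\qquad \mu_t/2<s_{K_t}\le\mu_t,\qquad 2^{K_t}<4t,\qquad a_t\le G .
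\]
Let $\tau_j^{\rm end}$ be the tolerances after round $t_2$, and let $N_j$ be the number of feeds to $\A_j$ during $I$.

\paragraph{Step 1: reduction to the copies.} A trade raises $\tau_j$ only if $\tau_j<D$. A free round raises $\tau_{k+1}$ only if $5\tau_{k+1}\le r_t\le D$. Thus, throughout the first $T$ rounds,
\begin{equation}\label{eq:cap}
\tau_j\le\eps2^{-j}+\tfrac{31}{30}D\ \text{ if }2^j<4T,\qquad \tau_j\le\eps2^{-j}\ \text{ otherwise}.
\end{equation}
The bank before round $t_1$ is therefore $0$ if $t_1=1$, and at most $30\eps G+31DG\log_2(4T)$ otherwise. The first step of round $t$ adds at most $30\eps G/t^2$. So the initial bank and all these additions during $I$ total at most $E$, where $E=50\eps G$ if $t_1=1$ and $E=50\eps G+31DG\log_2(4T)$ otherwise.

By Lemma~\ref{lem:well}, $\inner{g_t}{x_t-u_t}\le\inner{\tilde g_t}{x_t-u_t}$. The feeds of round $t$ sum to $\tilde g_t$, so $\Lambda_t-\inner{\tilde g_t}{u_t}$ is the combined regret of the copies in that round against $u_t$. The feeds to $\A_j$ during $I$ form a block of consecutive steps, which is an initial block if $t_1=1$. Their comparators arise from $u$ by deleting and repeating entries. Summing Lemma~\ref{lem:key} over $I$ gives
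\begin{equation}\label{eq:decomp}
\reg_I(u)+\sum_{t\in I}\Delta_tr_t\le\rho(u)\sum_{j\ge0}s_jN_j^{1/p}-30G\sum_{j\ge1}\tau_j^{\rm end}+E .
\end{equation}
In part (b), this uses the bound $H$ on the number of feeds. That bound is proved in Step 4 below, without any regret guarantee for $\A$.

\paragraph{Step 2: counting the feeds.} For $j\ge1$, let $M_j$ be the number of raises of $\tau_j$ during $I$, and put
\[
A_j=\sum_{t\in I}a_t\ind{j\le K_t,\ s_j\le8a_t},\qquad \ell_j=\log_+\frac{\tau_j^{\rm end}}{\eps2^{-j}t_1^{-2}} .
\]
After the first step of round $t_1$, we have $\tau_j\ge\eps2^{-j}t_1^{-2}$. Each raise increases $\log\tau_j$ by at least $s_j/(31G)$. Each decrease, in a round $t$, lowers it by at most $a_t/G$. Therefore
\begin{equation}\label{eq:raises}
s_jM_j\le31(A_j+G\ell_j).
\end{equation}
Every feed to $\A_j$ in a trade or a free round comes with its own raise of $\tau_j$ or $\tau_{j+1}$. If a paid round sends $\tilde g_t$ to $\A_j$, then either $j=K_t$ and $s_j\le a_t$, or $s_j<2\norm{\tilde g_t}\le10a_t$. Set $M_0=\ell_0=0$ and $\bar A_j=\sum_{t\in I}a_t\ind{s_j\le16a_t}$. Then
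\[
s_jN_j\le s_jM_j+2s_{j+1}M_{j+1}+10\bar A_j\le103\bar A_j+62G(\ell_j+\ell_{j+1}).
\]
Since $s_jN_j^{1/p}=s_j^\gamma(s_jN_j)^{1/p}$, Lemma~\ref{lem:lorentz}(iii) yields
\begin{equation}\label{eq:sum}
\sum_{j\ge0}s_jN_j^{1/p}\le C_p\norm{(a_t)_{t\in I}}_{p,1}+C_pG\sum_{j\ge1}2^{-j\gamma}\ell_j^{1/p}.
\end{equation}

\paragraph{Step 3: the regret bound.} For each $j\ge1$, apply Lemma~\ref{lem:account} to $f(x)=C_p\rho(u)G2^{-j\gamma}x^{1/p}$, with $V=0$, $c=1$, $B=30G\tau_j^{\rm end}$ and $b=30G\eps2^{-j}t_1^{-2}$. This gives
\[
f(\ell_j)-30G\tau_j^{\rm end}\le C_p\rho(u)G\,2^{-j\gamma}\log^{1/p}\big(e+C_p2^jt_1^2\rho(u)/\eps\big).
\]
The sum over $j$ is at most $C_p\rho(u)G\log^{1/p}(e+t_1\rho(u)/\eps)$.

Next, $a_t\le\Delta_t+\mu_t$. The sequence $\mu$ is the running average of $(G,\Delta_1,\Delta_2,\ldots)$ in part (a), and of $(G,0,0,\ldots)$ in part (b). In both cases Lemma~\ref{lem:lorentz}(i)--(ii) gives
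\[
\norm{(a_t)_{t\in I}}_{p,1}\le(1+1/\gamma)\norm{(\Delta_t)_{t\in I}}_{p,1}+G/\gamma .
\]
Combining these estimates with Eqs.~\eqref{eq:decomp} and~\eqref{eq:sum} proves both regret bounds.

\paragraph{Step 4: the total number of feeds.} Take $I=[1,T]$. There are at most $T+2\sum_jM_j$ feeds, and $M_j=0$ unless $2^j<4T$. By Eqs.~\eqref{eq:cap} and~\eqref{eq:raises},
\[
\sum_jM_j\le62\sum_{t=1}^T\frac{a_t}{s_{K_t}}+124\,T\log(1+8TD/\eps).
\]
In part (b), $a_t/s_{K_t}\le2t$, which gives $O(T^2)$ feeds. In part (a), using $x\le2\log(1+x)$ on $[0,1]$ and telescoping,
\[
\sum_{t=1}^T\frac{a_t}{s_{K_t}}\le T+2T\sum_{t=1}^T\frac{\Delta_t}{G+\sum_{i<t}\Delta_i}\le T+4T\log(1+T).\qedhere
\]
\end{proof}

\section{The limit of small steps}\label{app:limit}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Here $R_s(u,V)=\rho(u)\sqrt V$. Let $x_t^s$ be the decision of Algorithm~\ref{alg:exact} with step $s$ after a fixed history $g_1,\ldots,g_{t-1}$. Apply Theorem~\ref{thm:exact} to the comparator $u_0$ and the worst choice of $g_t$. This bounds
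\[
\sum_{i<t}\inner{g_i}{x_i^s-u_0}+G\norm{x_t^s-u_0}_*
\]
from above, uniformly in $s\le G$. By induction on $t$, the points $x_t^s$ lie in a compact subset of $\X$ that depends only on the history. By Tychonoff's theorem, these algorithms, viewed as maps from histories to decisions, have a pointwise cluster point as $s\to0$. Each regret inequality involves finitely many decisions, and its right side is continuous in $s$. So the cluster point satisfies Eq.~\eqref{eq:limit}.

For the second bound, let $h=G\sqrt{\log(e+\rho(u)/\eps+V_T/G^2)}$, and choose $\delta\in\mathcal D$ with
\[
\frac h{4(h+\sqrt{V_T})}<\delta\le\frac h{2(h+\sqrt{V_T})}.
\]
Then $1/\delta\le4(1+\sqrt{V_T}/G)$, so the logarithm in Eq.~\eqref{eq:limit} is $O(h^2/G^2)$. The expression under the square root is therefore at most $V_T+O(h\sqrt{V_T}+h^2)\le(\sqrt{V_T}+O(h))^2$.
\end{proof}

\end{document}
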